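\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\def\R{\mathbb{R}}
\def\T{\top}
\def\F{\mathrm{F}}
\def\NC{\mathcal{NC}}
\def\eps{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Which class encodings lead to nearest-class-center classification?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fourth property of neural collapse says that a trained classifier assigns each feature vector to the nearest class mean. We determine all label encodings with this property in the unconstrained features model with mean squared error loss, for arbitrary class sizes and bias regularization. It holds if and only if all classes incur the same loss and the learned part of the code is a Cartesian product across the eigenspaces of its second-moment matrix. When the whole code is learned, the solutions are products of equal-norm tight frames. Under class imbalance, the property limits the feature rank to the inverse of the largest class proportion, whatever the encoding. With a regularized bias, every smaller rank is attained. With an unregularized bias and at least five classes, a suitable encoding exists exactly when each class holds less than half of the data.
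\end{abstract}

\begin{IEEEkeywords}
Neural collapse, Class encoding, Class imbalance, Tight frames
\end{IEEEkeywords}

\section{Introduction}

Deep classifiers trained well past zero error tend to develop a simple last layer, a phenomenon named neural collapse (NC) in \cite{Papyan}. Three of its four properties describe the features and weights, which organize into a simplex equiangular tight frame (ETF). The fourth, $\NC4$, describes predictions: the linear classifier behaves as the nearest-class-center (NCC) rule. It is the only one of the four that says how a new feature vector is classified.

Most of the theory uses the unconstrained features model (UFM) \cite{Mixon,Fang}. For the mean squared error (MSE) loss, its minimizers have been described for balanced one-hot labels \cite{Zhou,Tirer}, for imbalanced one-hot labels without bias \cite{Dang}, and for regression targets with an unregularized bias \cite{Andriopoulos}. Massion, Makhlouf and Massart \cite{Massion} asked how NC depends on the vectors that encode the classes. They studied the bias and the first three properties, and did not analyze $\NC4$.

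The usual route to $\NC4$ goes through the other three properties \cite{Papyan}, and so gives only a sufficient condition. Two recent results are related to ours. Wang et al.\ \cite{Wang} showed that the first three properties force all classes to have the same loss. Sezer \cite{Sezer} showed that one-hot and simplex ETF targets give the same ridge predictions on frozen features. We know of no earlier necessary and sufficient condition on the encoding for $\NC4$.

In this paper, we give such a condition, valid at every critical point of the UFM. It shows that $\NC4$ needs neither a simplex nor self-duality, since polygons, orthogonal arrays and their Cartesian products all satisfy it. It also lets us ask whether a well-chosen encoding can restore $\NC4$ on imbalanced data. Often it can, but only by lowering the rank of the features. For example, take $100$ classes whose sizes decay geometrically by a total factor of $100$, and a regularized bias. Over all encodings, the largest rank of an optimal feature matrix satisfying $\NC4$ is exactly $21$.

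Section \ref{sec:prelim} sets the notation. Section \ref{sec:class} proves the characterization, and Section \ref{sec:imb} draws its consequences for imbalanced data.

\section{Preliminaries}\label{sec:prelim}

There are $N$ samples in $K\geqslant3$ classes, with proportions $\pi_1,\dots,\pi_K>0$, the largest being $\pi_{\max}$. The data are \emph{balanced} if all $\pi_k$ are equal. An \emph{encoding} is a list of distinct codewords $\bar y_1,\dots,\bar y_K\in\R^m$, and $Y\in\R^{m\times N}$ collects the codewords of the samples. We allow any $m$, while our constructions use $m=K$ as in \cite{Massion}. The UFM is
\begin{align}\label{eq:ufm}
\min_{W,H,b}\ &\frac1{2N}\|WH+b1_N^\T-Y\|_\F^2+\frac{\lambda_W}2\|W\|_\F^2\nonumber\\
&+\frac{\lambda_H}2\|H\|_\F^2+\frac{\lambda_b}2\|b\|^2,
\end{align}
where $W\in\R^{m\times d}$, $H\in\R^{d\times N}$, $b\in\R^m$, $\lambda_W,\lambda_H>0$ and $\lambda_b\geqslant0$. We put
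\[
\rho=N\lambda_H,\qquad \tau=\sqrt{N\lambda_H\lambda_W},
\]
and write $P_F$ for the orthogonal projector onto a subspace $F$.

Let $h_k$ be the mean feature of class $k$. We use the following exact forms of the NC properties.
\begin{itemize}
\item $\NC1$: every feature of class $k$ equals $h_k$.
\item $\NC2$: the $h_k$ are distinct and equidistant, so that subtracting their average gives a simplex ETF.
\item $\NC3$ (self-duality): the classifier vectors are a common multiple of the $h_k$.
\item $\NC4$: for every $h\in\R^d$, as sets of indices,
\begin{equation}\label{eq:nc4}
\argmin_k\|Wh+b-\bar y_k\|=\argmin_k\|h-h_k\|.
\end{equation}
\end{itemize}
The left side of \eqref{eq:nc4} is nearest-codeword decoding \cite{Dietterich}, in the distance used by the loss. For one-hot and smoothed labels it selects the largest output, so \eqref{eq:nc4} extends the definition of \cite{Papyan}.

\begin{definition}[Spherical tight frame]
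Vectors $u_1,\dots,u_K$ in a subspace $F$, possibly repeated, form a spherical tight frame of $F$ if they have equal norms and $\sum_k\pi_ku_ku_k^\T$ is a positive multiple of $P_F$. If also $\sum_k\pi_ku_k=0$, they form a weighted \emph{spherical $2$-design} \cite{DGS}.
\end{definition}

On balanced data, an orthogonal frame is a spherical tight frame and a simplex ETF is a spherical $2$-design.

\section{From simplex ETFs to products of tight frames}\label{sec:class}

\subsection{Arbitrary encodings}

For a given bias $b$, define
\[
z_k=\bar y_k-b,\qquad S=\sum_k\pi_kz_kz_k^\T .
\]
Let $R_b$ be obtained from $S$ by replacing each eigenvalue $\sigma^2$ with $\min(1,\tau/\sigma)$, read as $1$ if $\sigma=0$. The next lemma follows standard computations \cite{Zhou,Andriopoulos,Massion}; we prove it in the form needed here.

\begin{lemma}\label{lem:opt}
Let $(W,H,b)$ be a critical point of \eqref{eq:ufm}, let $E$ be the range of $W$, and let $R=\rho(WW^\T+\rho I)^{-1}$.
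\begin{itemize}
\item[(a)] $\NC1$ holds, with $h_k=\rho^{-1}W^\T Rz_k$. Moreover, $z_k-Wh_k=Rz_k$ and $\lambda_bb=R\sum_k\pi_kz_k$.
\item[(b)] There are an orthogonal decomposition $E=E_1\oplus\dots\oplus E_p$ and numbers $\sigma_1>\dots>\sigma_p>\tau$ such that $S$ acts on $E_i$ as $\sigma_i^2$, and $R$ as $\eps_i:=\tau/\sigma_i$. Also, $R=I$ on $E^\perp$ and $\rank H=\dim E$.
\item[(c)] If $d\geqslant K$, the equation $\lambda_bb=R_b\sum_k\pi_kz_k$ has a unique solution $b$. Every global minimizer has this bias and satisfies $R=R_b$.
\end{itemize}
\end{lemma}

\begin{proof}
Stationarity in a feature $h$ of class $k$ reads $(W^\T W+\rho I)h=W^\T z_k$. Together with stationarity in $b$, this gives (a).

Stationarity in $W$ reads $\lambda_WW=\sum_k\pi_kRz_kh_k^\T$, that is, $RSRW=\tau^2W$. By its definition, $R$ is the identity on $E^\perp$ and has eigenvalues in $(0,1)$ on $E$. Let $E_i$ be its eigenspaces in $E$, with eigenvalues $\eps_i$. For $x\in E_i$, the identity $RSRx=\tau^2x$ gives $Sx=(\tau/\eps_i)^2x$. In particular, the $P_Ez_k$ span $E$. As $W^\T R$ is injective on $E$ and vanishes on $E^\perp$, (b) follows.

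For (c), the penalty on a factorization $Z=WH$ is at least $\sqrt{\lambda_W\lambda_H}\|Z\|_*$, and this value is attained if $\rank Z\leqslant d$ \cite{Zhou}. Substituting it in \eqref{eq:ufm} gives a convex coercive problem in $(Z,b)$. For fixed $b$, singular value thresholding \cite{Cai} gives the unique minimizer $Z=(I-R_b)(Y-b1_N^\T)$, of rank at most $K\leqslant d$. Hence both problems have the same optimal pairs $(Z,b)$. The nonsmooth term involves only $Z$, so such a pair is optimal exactly when the gradient in $b$ vanishes, which is the stated equation. Its solution is unique by strict convexity if $\lambda_b>0$, and is $\sum_k\pi_k\bar y_k$ if $\lambda_b=0$. Finally, the range of $Z$ is $E$ by (a) and (b). Thus $E$ is the sum of the eigenspaces of $S$ with eigenvalue above $\tau^2$, and $R=R_b$.
\end{proof}

We call $a_k=P_Ez_k$ the \emph{learned part} of codeword $k$, and write
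\[
a_k^i=P_{E_i}z_k,\qquad A_i=\{a_1^i,\dots,a_K^i\}.
\]
Since $RWW^\T=\rho(I-R)$, the regularized loss of a sample of class $k$ is
\begin{equation}\label{eq:loss}
\ell_k:=\|Wh_k+b-\bar y_k\|^2+\rho\|h_k\|^2=z_k^\T Rz_k .
\end{equation}

\begin{theorem}\label{thm:main}
For any encoding, class proportions, $d$ and $\lambda_b\geqslant0$, a critical point of \eqref{eq:ufm} satisfies $\NC4$ if and only if
\begin{itemize}
\item[(i)] $\ell_1=\dots=\ell_K$, and
\item[(ii)] the learned code is a Cartesian product:
\[
\{a_1,\dots,a_K\}=\{\alpha_1+\dots+\alpha_p:\ \alpha_i\in A_i\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
As $h$ ranges over $\R^d$, the vector $x=Wh$ ranges over $E$. Put $\phi_i(x,\alpha)=(1-\eps_i)\|\alpha\|^2-2\langle x,\alpha\rangle$. By Lemma \ref{lem:opt} and \eqref{eq:loss}, the two sides of \eqref{eq:nc4} minimize, respectively,
\begin{align}
D_k(x)&:=\|x-z_k\|^2-\|x\|^2=\ell_k+\sum_i\phi_i(x,a_k^i),\label{eq:D}\\
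M_k(x)&:=\rho\big(\|h-h_k\|^2-\|h\|^2\big)=\sum_i\eps_i\phi_i(x,a_k^i).\label{eq:M}
\end{align}
Under (i) and (ii), an index $k$ minimizes either score exactly when $a_k^i$ minimizes $\phi_i(x,\cdot)$ over $A_i$ for every $i$. This proves sufficiency.

Now assume $\NC4$. If $a_j=a_k$, then $h_j=h_k$, so both indices minimize $M$ at $Wh_k$. They then both minimize $D$ there, and $\ell_j=\ell_k$. We may therefore discard repetitions and suppose that the $a_k$, hence the $h_k$, are distinct. If only one remains, (i) and (ii) are clear.

The sets $\{M_j=M_k\}$, $j\neq k$, are affine hyperplanes of $E$, which we call walls. A point on no wall is \emph{regular}; it has a unique minimizer of $M$, its \emph{winner}. Each $k$ wins at the regular points near $Wh_k$.

Consider a segment between two regular points. After a small generic translation, its endpoints are still regular with the same winners, and it avoids all intersections of distinct walls. Suppose that the winner changes from $j$ to $k$ as the segment crosses a wall. Then both indices minimize $M$ on a relatively open piece of this wall, and $\NC4$ gives $D_j=D_k$ on that piece. The affine functions $D_j-D_k$ and $M_j-M_k$ thus vanish on a common hyperplane, and the second is nonconstant. Hence $D_j-D_k=c\,(M_j-M_k)$ for some $c$. Comparing linear parts,
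\[
(1-c\,\eps_i)(a_j^i-a_k^i)=0\quad\text{for every }i .
\]
The $\eps_i$ are distinct, so $a_j$ and $a_k$ differ in exactly one component $i$. The normal of the wall lies in this $E_i$, and $c=1/\eps_i$. Comparing \eqref{eq:D} with \eqref{eq:M} now gives $\ell_j=\ell_k$. Any two classes win at the ends of some segment, so (i) holds.

Next, let $x,x'$ be regular with $P_{E_i}x=P_{E_i}x'$. The segment between them, also after translation, is parallel to every wall with normal in $E_i$ and crosses none of these. By the previous paragraph, the winners at $x$ and $x'$ have the same $i$th component.

Finally, fix $\alpha_i\in A_i$ for each $i$. Choose a nonempty open set $U_i$ of regular points whose winner has $i$th component $\alpha_i$. The set $P_{E_1}U_1+\dots+P_{E_p}U_p$ is open in $E$, so it contains a regular point. The winner $k$ at that point has $a_k^i=\alpha_i$ for all $i$, which proves (ii).
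\end{proof}

For global minimizers with $d\geqslant K$, Lemma \ref{lem:opt}(c) expresses both conditions through the encoding, the class sizes and the regularization parameters alone.

\subsection{Fully learned encodings}

We say that the encoding is \emph{fully learned} if every $z_k$ lies in $E$. When $\lambda_b=0$, the matrix $S$ is the covariance of the labels. In that case, any fixed encoding is fully learned by the global minimizers as soon as $d\geqslant K$ and $\tau$ is small enough.

\begin{corollary}\label{cor:product}
A fully learned encoding satisfies $\NC4$ if and only if the set $\{\bar y_k-b\}$ is the Cartesian product of its projections on $E_1,\dots,E_p$ and each family $(a_k^i)_k$ is a spherical tight frame of $E_i$. If $\lambda_b=0$, these frames are spherical $2$-designs, and the criterion does not involve $\lambda_W$ or $\lambda_H$.
\end{corollary}

\begin{proof}
Here $\ell_k=\sum_i\eps_i\|a_k^i\|^2$. This sum is constant on a Cartesian product exactly when each term is constant. Tightness is automatic, since $\sum_k\pi_ka_k^i(a_k^i)^\T=\sigma_i^2P_{E_i}$. If $\lambda_b=0$, then $\sum_k\pi_kz_k=0$ by Lemma \ref{lem:opt}(a), and the $E_i$ are the eigenspaces of the label covariance with nonzero eigenvalue.
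\end{proof}

For balanced data and $\lambda_b=0$, the criterion is met by regular polygons and by $\pm1$ codes whose bits have mean zero and are pairwise orthogonal. It is also met when the classes are all pairs $(j,l)$ of two attributes, encoded by the concatenation $(\alpha e_j,\beta e_l)$ with any $\alpha,\beta>0$. This last code fails $\NC2$. When its two factors have different eigenvalues, it also fails self-duality: the classifier vectors $W^\T z_k$ are not proportional to $h_k=\rho^{-1}W^\T Rz_k$.

Affinely independent codes are much more rigid.

\begin{corollary}\label{cor:simplex}
Consider a fully learned encoding with affinely independent codewords.
\begin{itemize}
\item[(a)] If $\lambda_b=0$, then $\NC4$ holds if and only if the data are balanced and the codewords are equidistant.
\item[(b)] For any $\lambda_b\geqslant0$, if the codewords are equidistant and the data are imbalanced, then $\NC4$ fails.
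\end{itemize}
\end{corollary}

\begin{proof}
Assume $\NC4$. A product with two nonsingleton factors contains a parallelogram, so only one factor $A_i$ varies. The span $\Delta$ of the differences of codewords, of dimension $K-1$, therefore lies in $E_i$. The $z_k$ have equal norms by Corollary \ref{cor:product}. Hence the vectors $v_k=P_\Delta z_k/\sigma_i$ have a common norm $t$, and $\sum_k\pi_kv_kv_k^\T=P_\Delta$.

If $\lambda_b=0$, then also $\sum_k\pi_kv_k=0$. The $K$ vectors $\sqrt{\pi_k}\,(1,v_k)$ thus form an orthonormal basis of $\R\oplus\Delta$. This gives $\pi_k=1/(1+t^2)$ and $\langle v_j,v_k\rangle=-1$ for $j\ne k$, proving necessity in (a). Sufficiency follows from Corollary \ref{cor:product}.

If the codewords are equidistant, the $v_k$ form a regular simplex centered at $0$. Evaluating $v_j^\T P_\Delta v_j$ gives
\[
t^2=t^4\Big(\pi_j+\frac{1-\pi_j}{(K-1)^2}\Big).
\]
As $K\geqslant3$, all $\pi_j$ are equal, which proves (b).
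\end{proof}

In the setting of (a), $\NC4$ therefore implies $\NC2$, reversing the usual implication. Part (a) also excludes ordinal codes $\bar y_k=e_1+\dots+e_k$ and two-level hierarchical codes, even on balanced data. Part (b) covers one-hot labels, label smoothing, and all the shifted simplex ETFs of \cite{Massion}.

\section{Impact of class imbalance on $\NC4$}\label{sec:imb}

Throughout this section, $d\geqslant K$ and we consider global minimizers. We first show that the failure in Corollary \ref{cor:simplex} can be large, and then ask what other encodings can achieve.

\subsection{Size of the failure for one-hot labels}

\begin{proposition}\label{prop:noise}
Fix $\gamma>1$ and $\gamma^{-1/4}<\nu<1$. Take one-hot labels and $\lambda_b=0$, with $K/2$ classes of proportion $\pi_-$ and $K/2$ of proportion $\pi_+=\gamma\pi_-$. For a minority class $k$, let
\[
h=h_k+\frac{\nu\|h_k\|}{\sqrt{2\log K}}\,g,\qquad g\sim\mathcal N(0,I_d).
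\]
If $K\to\infty$ and $\tau\sqrt K\to0$, then with probability tending to one the NCC rule assigns $h$ to class $k$ and the trained classifier does not.
\end{proposition}

\begin{proof}
Here $S=\diag(\pi)-\pi\pi^\T$. It has eigenvalue $\pi_\pm$ on the space $E_\pm$ of zero-sum vectors supported on the corresponding half of the classes. On the remaining line of $1_K^\perp$, its eigenvalue is $K\pi_+\pi_-$. All three are of order $1/K$. So the code is eventually fully learned, the three $\eps_i$ are comparable and tend to $0$, and $\eps_-/\eps_+=\sqrt\gamma$.

For $j$ in the half $\pm$, the component of $z_j$ in $E_\pm$ is within $O(K^{-1/2})$ of $e_j$, and the rest of $z_j$ has norm $O(K^{-1/2})$. Hence, uniformly in $j$ and $l$,
\[
\rho\langle h_j,h_l\rangle=z_j^\T R(I-R)z_l=\eps_\pm\big(\delta_{jl}+o(1)\big).
\]
Put $L=\sqrt{2\log K}$. With probability tending to one, $\langle g,h_j\rangle\leqslant L\|h_j\|$ for all $j$ and $|\langle g,h_k\rangle|\leqslant\sqrt L\|h_k\|$. On this event, for all $j\neq k$,
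\begin{align*}
&\|h-h_j\|^2-\|h-h_k\|^2\\
&\quad\geqslant\|h_j\|^2-2\nu\|h_j\|\|h_k\|+(1-o(1))\|h_k\|^2\\
&\quad\geqslant(1-\nu^2-o(1))\|h_k\|^2>0 .
\end{align*}
So the NCC rule returns $k$.

The output is $Wh+b=e_k-Rz_k+\xi$, where $\|Rz_k\|\to0$. Since $WW^\T=\rho(1/\eps_i-1)$ on $E_i$, the noise $\xi\in E$ is Gaussian and isotropic on each $E_i$, with variance $(1+o(1))\nu^2\eps_-/(\eps_iL^2)$. Thus output $k$ tends to $1$ in probability. On the majority coordinates, $\xi$ is distributed as $(1+o(1))\nu\gamma^{1/4}/L$ times $K/2$ independent standard normal variables, up to a common shift that tends to $0$ in probability. The largest majority output therefore tends to $\nu\gamma^{1/4}>1$.
\end{proof}

This agrees with the empirical advantage of class-mean classifiers on tail classes reported in \cite{Kang}.

The proposition concerns a failure of condition (ii), which persists as $\tau\to0$. A failure of (i) alone can be milder. For $\lambda_b=0$, $\tau<1$ and $\bar y_k=e_k/\sqrt{\pi_k}$, we have $p=1$, and the scores \eqref{eq:D} and \eqref{eq:M} differ, up to scale, only by the offsets $\ell_k=\tau(1/\pi_k-1)$. The results below concern exact $\NC4$ at a given $\tau>0$.

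\subsection{Feature rank compatible with $\NC4$}

A spherical tight frame in dimension $r$ satisfies the classical inequality $r\pi_{\max}\leqslant1$ \cite{Waldron}. The same bound turns out to hold for every encoding with $\NC4$, although unlearned directions can help to equalize the losses.

\begin{theorem}\label{thm:rank}
For any encoding, a global minimizer with $\NC4$ satisfies
\[
\rank H\leqslant\begin{cases}1/\pi_{\max}&\text{if }\lambda_b>0,\\ 1/\pi_{\max}-1&\text{if }\lambda_b=0.\end{cases}
\]
\end{theorem}

\begin{proof}
Let $j$ be a largest class, and let $S^+$ be the pseudoinverse of $S$. Put $q_0=(z_j-a_j)^\T S^+(z_j-a_j)$ and, for $1\leqslant i\leqslant p$,
\[
q_i=\|a_j^i\|^2/\sigma_i^2,\qquad \bar q_i=\max_k\|a_k^i\|^2/\sigma_i^2 .
\]
The $\pi$-average of $\|a_k^i\|^2/\sigma_i^2$ is $\dim E_i$, so $\bar q_i\geqslant\dim E_i$. The vector $z_j-a_j$ lies in the range of $S$ and in $E^\perp$, where the eigenvalues of $S$ are at most $\tau^2$. Hence $\|z_j-a_j\|^2\leqslant\tau^2q_0$.

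By (ii), a single class $k$ attains all the maxima $\bar q_i$. By (i),
\[
\sum_{i=1}^p\tau\sigma_i\bar q_i\leqslant\ell_k=\ell_j\leqslant\sum_{i=1}^p\tau\sigma_iq_i+\tau^2q_0 .
\]
Since $\sigma_i>\tau$ and $\bar q_i\geqslant q_i$, we get $q_0\geqslant\sum_{i=1}^p(\bar q_i-q_i)$. Therefore
\[
z_j^\T S^+z_j=q_0+\sum_{i=1}^pq_i\geqslant\sum_{i=1}^p\bar q_i\geqslant\rank H .
\]
Now $\pi_jz_j^\T S^+z_j$ is the $j$th diagonal entry of the projector onto the row space of $[\sqrt{\pi_1}z_1\cdots\sqrt{\pi_K}z_K]$, so it is at most $1$. If $\lambda_b=0$, this row space is orthogonal to the unit vector $(\sqrt{\pi_k})_k$, and the entry is at most $1-\pi_j$.
\end{proof}

On balanced data and for small $\tau$, the two bounds are attained by one-hot labels with $\lambda_b>0$ and $\lambda_b=0$, respectively \cite{Zhou}.

\subsection{Existence of encodings with $\NC4$}

Call an encoding \emph{NCC-exact} if its global minimizers satisfy $\NC4$ and have distinct class means. Such minimizers classify all training samples correctly. Our constructions rest on the following lemma, in which the regularization parameters are arbitrary and fixed.

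\begin{lemma}\label{lem:build}
Let $u_1,\dots,u_K\in\R^K$ be unit vectors, with $\sum_k\pi_ku_k=0$ if $\lambda_b=0$. Let $F$ be the top eigenspace of $\sum_k\pi_ku_ku_k^\T$, and suppose that the $P_Fu_k$ are distinct. Then there is an NCC-exact encoding with $\rank H=\dim F$, whose class means are a scaled isometric copy of the $P_Fu_k$.
\end{lemma}

\begin{proof}
Let $\mu_1>\mu_2$ be the two largest distinct eigenvalues, with $\mu_2=0$ if $F=\R^K$. Choose $\kappa$ with $\kappa\mu_1>\tau^2\geqslant\kappa\mu_2$, put $\sigma=\kappa\mu_1/\tau>\tau$, and set
\[
z_k=\sqrt\kappa\,\big(\sqrt{\sigma/\tau}\,P_Fu_k+P_{F^\perp}u_k\big).
\]
Their second-moment matrix equals $\sigma^2$ on $F$ and is at most $\tau^2$ on $F^\perp$. Let $R=(\tau/\sigma)P_F+P_{F^\perp}$. Take $b=\lambda_b^{-1}R\sum_k\pi_kz_k$ if $\lambda_b>0$ and $b=0$ otherwise, and put $\bar y_k=z_k+b$. By Lemma \ref{lem:opt}(c), this $b$ is the optimal bias, $E=F$ and $p=1$. Condition (ii) is then trivial, and $\ell_k=\kappa$ for all $k$, so Theorem \ref{thm:main} applies. Finally, $W^\T R$ is a multiple of an isometry on $F$.
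\end{proof}

We also use Barthe's theorem on radial isotropic position \cite{Barthe} (see \cite{Forster} for equal weights), in the following form. If any $r$ of $v_1,\dots,v_K\in\R^r$ are linearly independent and $r\pi_{\max}<1$, there is an invertible matrix $T$ such that the vectors $Tv_k/\|Tv_k\|$ form a spherical tight frame of $\R^r$.

\begin{theorem}\label{thm:exist}
Fix the class sizes and $\lambda_W,\lambda_H>0$.
\begin{itemize}
\item[(a)] If $\lambda_b>0$, then for every integer $1\leqslant r<1/\pi_{\max}$ there is an NCC-exact encoding with $\rank H=r$. In particular, an NCC-exact encoding always exists.
\item[(b)] If $\lambda_b=0$ and $K\geqslant5$, an NCC-exact encoding exists if and only if $\pi_{\max}<1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For $r\geqslant2$, Barthe's theorem gives a spherical tight frame of $\R^r\subset\R^K$ with pairwise nonparallel vectors, and Lemma \ref{lem:build} applies. For $r=1$, choose $s_k\in(-1,1)$ with distinct absolute values and $\sum_k\pi_ks_k=0$, which is possible as $K\geqslant3$. Put $\theta_k=\frac12\arcsin s_k$ and $u_k=e_1\cos\theta_k+e_2\sin\theta_k$. The second-moment matrix is diagonal with top eigenspace $\R e_1$, and the $\cos\theta_k$ are distinct. Lemma \ref{lem:build} applies again.

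(b) Under $\NC4$, the vectors $R^{1/2}z_k$ are distinct, have equal norms by (i), and have $\pi$-average zero. The triangle inequality, which is strict here, gives $\pi_{\max}<1-\pi_{\max}$. For the converse, assume $\pi_{\max}<1/2$. We construct the vectors of Lemma \ref{lem:build} in three steps.

\emph{Step 1: a closed polygon.} Any $K\geqslant3$ positive lengths, each less than half of their sum, are the side lengths of a closed polygon spanning dimension $K-1$. For $K=3$ this is a triangle. For $K\geqslant4$, replace the two shortest lengths by one slightly smaller than their sum, and apply induction. Then restore the two sides as a triangle whose apex lies in a new dimension.

We obtain unit vectors $u_k$ spanning dimension $K-1$, with $\sum_k\pi_ku_k=0$. The Gram matrices $B$ of the vectors $\sqrt{\pi_k}u_k$, over all such families, are exactly the positive semidefinite matrices with diagonal $\pi$ and kernel spanned by $(\sqrt{\pi_k})_k$. Call them admissible, and put $t_{jk}=e_j/\sqrt{\pi_j}-e_k/\sqrt{\pi_k}$. For four distinct indices and small $|\eta|$, the matrix
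\begin{equation}\label{eq:pert}
B+\eta\,\big(t_{jk}t_{ll'}^\T+t_{ll'}t_{jk}^\T\big)
\end{equation}
is admissible whenever $B$ is. The top eigenspace $V$ of $B$ has the same dimension as $F$, and $P_Fu_j=P_Fu_k$ if and only if $t_{jk}\perp V$.

\emph{Step 2: a simple top eigenvalue.} Suppose that $\dim V\geqslant2$. The points $P_Fu_k$ are centered and span $F$, so they take at least three values. We can therefore choose four distinct indices with $x=P_Vt_{jk}\neq0$ and $x'=P_Vt_{ll'}\ne0$. The compression $xx'^\T+x'x^\T$ of the perturbation to $V$ has rank one or is indefinite, so it is not a multiple of the identity. By first-order perturbation theory, \eqref{eq:pert} lowers the multiplicity of the top eigenvalue. Repeating, we reach $\dim V=1$.

\emph{Step 3: distinct projections.} Among admissible $B$ with a simple top eigenvalue $\mu$ and unit eigenvector $f$, choose one for which the numbers $f_k/\sqrt{\pi_k}$ take as many values as possible. They are not all equal, since $f\perp(\sqrt{\pi_k})_k$. Suppose that two coincide. As $K\geqslant5$, we can choose a coinciding pair $j,k$ such that the other values are not all equal: if the first pair fails, use two of the other indices. So there are further indices $l,l'$ with $t_{ll'}^\T f\neq0$, while $t_{jk}^\T f=0$. Under \eqref{eq:pert},
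\[
\frac{d}{d\eta}\Big|_{\eta=0}t_{jk}^\T f=(t_{ll'}^\T f)\;t_{jk}^\T(\mu I-B)^+t_{jk}\neq0,
\]
because $(\mu I-B)^+$ is positive definite on $f^\perp$. A small $\eta$ separates $j$ from $k$ and keeps distinct values distinct, contradicting the choice of $B$. Hence the $P_Fu_k$ are distinct, and Lemma \ref{lem:build} concludes.
\end{proof}

\subsection{Compatibility with the simplex ETF ($\NC2$)}

Theorem \ref{thm:exist} restores $\NC4$ by giving up the simplex. Keeping both is possible for just one pattern of imbalance.

\begin{theorem}\label{thm:both}
Let $K\geqslant4$. Some encoding has a global minimizer satisfying both $\NC2$ and $\NC4$ if and only if either the data are balanced, or $\lambda_b>0$ and $K-1$ classes have the same size while the remaining one is smaller.
\end{theorem}

\begin{proof}
Assume both properties. The $h_k$, hence the $a_k$, are affinely independent. By (ii), the differences of the $a_k$ span a subspace $\Delta$ of a single $E_i$. On $E_i$, the map $W^\T R$ is a multiple of an isometry, so the $v_k=P_\Delta z_k$ form a regular simplex. Up to scale and isometry, their covariance is therefore $\diag(\pi)-\pi\pi^\T$ restricted to $1_K^\perp$. It also equals $\sigma_i^2P_\Delta-\bar v\bar v^\T$, where $\bar v=\sum_k\pi_kv_k$. So the top eigenvalue $\mu$ of $\diag(\pi)-\pi\pi^\T$ has multiplicity at least $K-2\geqslant2$. If $\lambda_b=0$, then $\bar v=0$ and the multiplicity is $K-1$.

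The eigenvector equations read $(\pi_k-\mu)x_k=\pi_k\,\pi^\T x$. Some nonzero eigenvector has $\pi^\T x=0$, so $\mu=\pi_k$ for some $k$. The $k$th equation then forces $\pi^\T x=0$ for every eigenvector. The eigenspace thus consists of the zero-sum vectors supported on $\{k:\pi_k=\mu\}$. If $\lambda_b=0$, the data are therefore balanced. In general, after reordering, $\pi_1=\dots=\pi_{K-1}=\mu$. The remaining eigenvalue on $1_K^\perp$ is $K\mu\pi_K$. It is at most $\mu$, so $\pi_K\leqslant1/K$.

Conversely, for balanced data, apply Lemma \ref{lem:build} to a simplex ETF. Now let $\lambda_b>0$ and $\pi_1=\dots=\pi_{K-1}=\mu>\pi_K$, and put $\beta=(1/\pi_K-1/\mu)^{1/2}$. Since $\pi_K\beta^2<1$, there is $\alpha>0$ such that $w=(\alpha,\dots,\alpha,\alpha+\beta)^\T$ satisfies $\sum_k\pi_kw_k^2=1$. Define
\[
\Gamma=\diag(\pi)^{-1}-s\,ww^\T,\qquad s=\frac{\beta}{2\alpha+\beta}\in(0,1).
\]
Multiplying $\Gamma$ on both sides by $\diag(\pi)^{1/2}$ gives $I-s\hat w\hat w^\T$, with $\hat w$ a unit vector. This matrix is positive definite, and its top eigenspace has dimension $K-1$. By the choice of $s$, the diagonal of $\Gamma$ is constant. So, up to one common factor, $\Gamma$ is the Gram matrix of unit vectors $u_k$, and the $P_Fu_k$ have Gram matrix $\diag(\pi)^{-1}-ww^\T$. The corresponding squared distances are $2/\mu$ among the first $K-1$ points, and $1/\mu+1/\pi_K-\beta^2=2/\mu$ to the last. Lemma \ref{lem:build} concludes.
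\end{proof}

\section{Conclusion}

In the UFM with MSE loss, nearest-codeword decoding and the NCC rule coincide exactly when the class losses are equal and the learned code is a Cartesian product across its eigenspaces. Under imbalance, changing the encoding can restore this agreement, at a feature rank limited by the largest class. Regularizing the bias makes this possible for all class sizes. Our results concern the MSE loss and unconstrained features, and we have not determined the largest attainable rank when $\lambda_b=0$. A natural next step is a stability version of Theorem \ref{thm:main}, for classifiers that agree with the NCC rule on most inputs.

\end{document}
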